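# Dynamic Regression Discontinuity: The Cost of a Long Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask how many units are needed to estimate a direct effect $\tau$ periods ahead in a dynamic regression discontinuity design with overlap in every period. Under local common trends alone, the answer is exponential in $\tau$. I then suppose that a gap of $k$ untreated periods ends path dependence among later treatments, and find the order of the log minimax sample size for every $k$. It is $\sqrt\tau$ until $k$ reaches an explicit multiple of $\log\tau$, and then rises to $\sqrt{k\tau}$. For $k=0$, I obtain the exact constant. One convex program attains these bounds, for fixed $k$ at sample sizes where typically every unit is treated again. I also solve the problem under recursive identification with bounded effects. There the order is $\tau/\sqrt{1+\min\{m,\tau\}}$, where $m$ counts the periods observed *after* the horizon of interest.

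## 1 Introduction

Dynamic regression discontinuity designs (RDDs) are used to trace the effect of a treatment over many years, during which the same units may be treated again. The usual target is the Average Direct Treatment Effect (ADTE), which sets all later treatments to zero. Cellini, Ferreira, and Rothstein (2010) recover it by a recursion, Hsu and Shen (2024) by selection on observables, and Ruggieri (2023) by common trends at the cutoff. All three hold the horizon fixed, and so leave open how far ahead a given sample can see.

Ruggieri's framework suggests a specific version of this question. He uses limited path independence to pool the exponentially many paths that *precede* the focal period. Of the exponentially many paths that *follow* it, his trend comparison uses one. What would path independence be worth if it were also applied to the future?

In this paper, I answer that question and compare the answer with the one for the recursion. Suppose that each later treatment has conditional probability between $\kappa$ and $1-\kappa$. The table reports the logarithm of the sample size that is necessary and sufficient for a fixed accuracy.

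| Restrictions | Log sample size |
|---|---|
| Local common trends | $\sim\tau\log(1/\kappa)$ |
| Local common trends, no path dependence | $\sim\sqrt{6I(\kappa)\tau}$, with $I(\kappa)$ explicit |
| Local common trends, path dependence ends after $k$ untreated periods | $\asymp\sqrt{\tau\max\{1,\ k\log(1/\kappa)-\frac12\log\tau\}}$ |
| Recursion, bounded effects, $m$ periods past the horizon | $\asymp\tau/\sqrt{1+\min\{m,\tau\}}$ |

With $n$ units, Ruggieri's estimator and the recursive estimator are limited in the worst case to horizons of order $\log n$. For fixed $k$, or for $m\ge\tau$, the estimators proposed here reach horizons of order $(\log n)^2$, and no estimator goes further.

The paper relates to three bodies of work. The first concerns repeated treatments. Decomposing a path into effects with zero continuation is due to Robins (1994). Shahn et al. (2022) and Dukes et al. (2026) identify and estimate such effects under parallel trends, and Norris Keiller (2026) studies recurrent events. To my knowledge, this literature has no minimax results in the horizon.

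The second avoids exponential costs by changing the target or the model. Ghosh and Wager (2025) estimate the marginal effect of moving the cutoff, and Kallus and Uehara (2022) use an observed Markov state. I retain the ADTE and let assignment depend on the entire history.

The third supplies tools. The weights in Section 4 follow Donoho (1994), Armstrong and Kolesár (2018), and Imbens and Wager (2019), and I analyze them by the small-ball method of Mendelson (2015). A treatment sequence with overlap is a random source in the sense of Santha and Vazirani (1986). The main technical step is a pair of anti-concentration inequalities for such sources, Lemmas 3 and 5, which I believe are new. Section 5 uses a polynomial inequality of the kind proved by Borwein, Erdélyi, and Kós (1999); related inequalities underlie the trace reconstruction bound of Nazarov and Peres (2017). Looking ahead to stabilize an unstable inverse is familiar in control theory (Devasia, Chen, and Paden 1996). My contribution there is the sharp worst-case trade-off between follow-up and sample size.

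Section 2 explains the difficulty and Section 3 sets up the model. Sections 4 and 5 treat path independence and the recursion. Section 6 concludes, and the proofs follow.

## 2 Background

Consider school districts that narrowly approve or reject a bond. Ruggieri's estimand adds the immediate discontinuity in the outcome to the discontinuity in outcome growth among districts that approve nothing afterward. Under overlap, the share of such districts falls geometrically with the horizon.

The other districts become informative if later effects add up. Let $g(x_1,x_2)$ be mean growth along a two-period continuation. Additivity gives
$$g(0,0)=g(1,0)+g(0,1)-g(1,1).$$
With $\tau$ periods there are only $\tau+1$ unknowns, so one might expect a polynomial sample size to suffice. It does not, because feedback from past to future approvals can make the treatment indicators almost collinear.

The recursion faces a different obstacle. Suppose that a marginal approval lowers the probability of approval by $0.8$ in each of the next two years and has no later effect on it. Errors are then propagated by the power series of $1/(1-0.8z-0.8z^2)$ and grow by a factor of about $1.38$ per year.

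## 3 A Design with a Long Horizon

### 3.1 Model Setup

Periods are $t\in\{0,\dots,\tau\}$. The focal treatment is $D_0=\mathbb I[R\ge0]$. Let $X(d)\in\{0,1\}^\tau$ be the path of later treatments that would follow $D_0=d$, and let $Y_t(d,x)$ be the potential outcomes. The researcher observes $n$ independent draws of $R$, $X=X(D_0)=(D_1,\dots,D_\tau)$, and the outcomes $Y_t=Y_t(D_0,X)$. Write $\Delta=Y_\tau-Y_0$, and let $0$ also denote the all-zero path.

The first two assumptions come from Assumptions 4–6 of Ruggieri (2023).

**Assumption 1 (Continuity and No Anticipation).** For all $t,d,x,x'$, the functions $\mathbb P(X(d)=x\mid R=r)$ and $\mathbb E[Y_t(d,x')\mid R=r,X(d)=x]$ are continuous at $r=0$. At $r=0$, the second does not depend on $x'_{t+1},\dots,x'_\tau$.

**Assumption 2 (Local Common Trends).** For each $d$, the mean $\mathbb E[Y_\tau(d,0)-Y_0(d,0)\mid R=0,X(d)=x]$ does not depend on $x$.

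Fix constants $\kappa\in(0,1/2)$, $f\in(0,1/2]$, and $M,\sigma\ge1$.

**Assumption 3 (Sequential Overlap).** For $|r|\le1$ and $s\ge1$,
$$\kappa\le\mathbb P(D_s=1\mid R=r,D_1,\dots,D_{s-1})\le1-\kappa.$$

**Assumption 4 (Regularity).** On $[-1,1]$, $R$ has density at least $f$. On each side of the cutoff, $\mathbb E[Y_0\mid R=r]$ and $\mathbb E[\Delta\mid R=r,X=x]$ are within $M|r|$ of their one-sided limits. The corresponding conditional variances are at most $\sigma^2$.

### 3.2 Target Parameter and Sample Complexity

The ADTE at horizon $t$ is $\theta_t=\mathbb E[Y_t(1,0)-Y_t(0,0)\mid R=0]$. For $\delta\in(0,1/3]$, call an estimator *$\delta$-accurate* if it is within $\delta$ of $\theta_\tau$ with probability at least $0.9$. Let $n^*(\mathcal Q)$ be the smallest $n$ for which some estimator is $\delta$-accurate throughout a class $\mathcal Q$.

Unless noted, $c$ and $C$ are positive constants that depend only on $(\kappa,f,M,\sigma)$ and may change from line to line. All propositions hold for $\tau$ above a threshold that depends on the same quantities as their constants.

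### 3.3 What Does Local Common Trends Deliver Alone?

Let $\mathcal P$ be the class defined by Assumptions 1–4.

**Proposition 1 (Local Common Trends Alone).** *The sample complexity satisfies*
$$c\,\delta^{-3}\kappa^{-\tau}\le n^*(\mathcal P)\le C\tau\,\delta^{-3}\kappa^{-\tau}.$$
*For estimators that use $Y_\tau$ only from units with $X=0$, the lower bound persists when Assumption 5 below is added, for any $k$.*

The factor $\delta^{-3}$ is the usual cost of estimating a Lipschitz regression function at a point. The second statement covers Ruggieri's estimator.

## 4 Path Independence among Later Treatments

### 4.1 Identification

Fix $k\in\{0,\dots,\tau\}$. Split the treated dates of a path $x$ wherever two consecutive ones have at least $k$ untreated periods between them. I call the pieces *episodes* and regard each as a path, so that $x=e_1+e_2+\cdots$ in calendar order. For $k=0$, every treated date is its own episode.

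**Assumption 5 (Path Independence across Episodes).** There are functions $\gamma_0,\gamma_1$ such that, for every $d$, every $x$, and every episode $e_j$ of $x$,
$$\mathbb E\big[Y_\tau(d,e_1+\dots+e_j)-Y_\tau(d,e_1+\dots+e_{j-1})\,\big|\,R=0,X(d)=x\big]=\gamma_d(e_j).$$

The average effect of an episode may depend freely on its dates, its internal pattern, and the focal treatment. It need not resemble the focal effect. It may not vary with the unit's other episodes.

This is a stronger form of path independence than Ruggieri's Assumption 7, which concerns only the first treatment after a gap and only units at that round's cutoff. Proposition 5 shows that some strengthening is necessary. Write $\mathcal P_k$ for the class defined by Assumptions 1–5. Assumption 5 is vacuous for $k=\tau$, so $\mathcal P_\tau=\mathcal P$.

Let $\mathcal G_k$ be the linear space of functions of the form
$$g(x)=g(0)+\sum_{e\text{ an episode of }x}\gamma(e).$$
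Let $g_1(x)$ and $g_0(x)$ be the right and left limits of $\mathbb E[\Delta\mid R=r,X=x]$ at the cutoff. By Assumption 1,
$$g_d(x)=\mathbb E[Y_\tau(d,x)-Y_0(d,0)\mid R=0,X(d)=x].$$
Telescoping over episodes and applying Assumptions 2 and 5 gives $g_d\in\mathcal G_k$, with $g_d(0)=\mathbb E[Y_\tau(d,0)-Y_0(d,0)\mid R=0]$. Writing $\mathrm{RD}_A$ for the jump in $\mathbb E[A\mid R=r]$ at zero,
$$\theta_\tau=\mathrm{RD}_{Y_0}+g_1(0)-g_0(0).\tag{1}$$
Equation (1) is Ruggieri's estimand. The added information is the testable restriction $g_d\in\mathcal G_k$.

### 4.2 Estimation

On each side of the cutoff, choose weights for the units with $|R_i|\le1$ to solve
$$\min_w\ M\sum_i|w_iR_i|+\sigma\Big(\sum_iw_i^2\Big)^{1/2}\quad\text{s.t.}\quad\sum_iw_i=1,\qquad\sum_{i:\ e\text{ is an episode of }X_i}w_i=0\ \text{ for all }e.\tag{2}$$
This convex program has at most $n\tau+1$ nontrivial constraints. Let $\tilde w$ solve it without the episode constraints, and define
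$$\hat\theta=\sum_{0\le R_i\le1}(\tilde w_iY_{0i}+w_i\Delta_i)-\sum_{-1\le R_i<0}(\tilde w_iY_{0i}+w_i\Delta_i).$$
Set $\hat\theta=0$ if a program is infeasible. The estimator requires neither a bandwidth nor knowledge of $\kappa$. Weights that sum to one and are supported on units with $X_i=0$ are feasible, so admitting the other units can only lower the criterion.

### 4.3 Full Path Independence

Define
$$\Lambda(u)=\log\big(\kappa e^u+(1-\kappa)e^{-u}\big),\qquad u_0=\log\frac{1-\kappa}{\kappa},\qquad I=I(\kappa)=\int_0^{u_0}\frac{-\Lambda(u)}{u}\,du.$$
The function $\Lambda$ is convex and vanishes at $0$ and $u_0$, so $I>0$.

**Proposition 2 (Exact Exponent).** *Uniformly in $\delta$,*
$$\sqrt{6I\tau}-C\log\tau\ \le\ \log\big(\delta^3n^*(\mathcal P_0)\big)\ \le\ \sqrt{6I\tau}+C\tau^{1/4}.$$
*The estimator $\hat\theta$ attains the upper bound.*

For $\kappa=1/5$, $I\approx0.436$ and $e^{\sqrt{6I}}\approx5.04$. To leading order in the exponent, the cost of the horizon falls from $5^\tau$ to about $5^{\sqrt\tau}$. Near the cutoff, the all-zero path has probability at most $(1-\kappa)^\tau$. For fixed $\delta$ and large $\tau$, a sample of the required size therefore typically contains no unit there that follows the path defining the ADTE.

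### 4.4 Generalization to Longer Gaps

Let
$$\ell=\max\Big\{1,\ k\log\frac1\kappa-\frac12\log\tau\Big\},\qquad L=\sqrt{\tau\ell}.$$

**Proposition 3 (Limited Path Independence).** *Uniformly in $k\in\{0,\dots,\tau\}$ and $\delta$,*
$$cL\le\log\big(\delta^3n^*(\mathcal P_k)\big)\le CL.$$
*The estimator $\hat\theta$ attains the upper bound.*

The constants do not depend on $k$. Unrestricted interactions within episodes thus leave the order of the exponent unchanged as long as
$$k\le k^*=\frac{\log\tau}{2\log(1/\kappa)}.$$
For $k\ge2k^*$, the order is $\sqrt{k\tau}$. The threshold arises because the proof works with blocks of about $\sqrt\tau$ periods and needs a gap in each. Up to $k^*$, overlap supplies such a gap with probability bounded away from zero. Beyond $k^*$, an assignment rule can make gaps rare.

### 4.5 The Economic Content of the Bounds

The hardest design in Proposition 2 resembles an intertemporal budget constraint. A district is likely to approve a measure when its discounted count of past approvals is below a target, and unlikely to do so otherwise. The discounted count ends up nearly identical across districts, so its coefficient is hard to separate from the trend.

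Designs in which no treatment can be nearly inferred from the others are much easier.

**Proposition 4 (Overlap Given Past and Future).** *Fix $k$. Suppose that a distribution in $\mathcal P_k$ satisfies*
$$\kappa\le\mathbb P\big(D_s=1\mid R=r,(D_t)_{t\ne s}\big)\le1-\kappa\qquad\text{for all }s\ge1,\ |r|\le1.$$
*Then $\hat\theta$ is $\delta$-accurate for $n\ge\delta^{-3}\tau^C$, where $C$ also depends on $k$.*

For example, suppose that given $R$ and an unobserved district type, assignment depends on the last $q$ treatments, with probabilities in $[\kappa_0,1-\kappa_0]$. Flipping one treatment changes at most $q+1$ factors in the probability of a path. The resulting bound on probability ratios survives averaging over types, so the condition holds with $\kappa=\kappa_0^{q+1}$.

The next result shows what happens under two weaker sets of assumptions and one stronger set.

**Proposition 5 (Role of the Assumptions).**

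(a) *If Assumption 5 is replaced by Ruggieri's Assumption 7, with any $k\ge1$, then $n^*\ge c\,\delta^{-3}(4/3)^{\tau/2}$.*

(b) *If the lower bound in Assumption 3 is dropped, then $n^*\ge c\,\delta^{-3}\kappa^{-\tau}$, even for $k=0$.*

(c) *Suppose, in addition to Assumptions 1–5, that all effects are additive, identical across units, and dependent only on elapsed time, and that untreated outcomes are independent of $R$ and of all treatments. Then $n^*\ge c\,\delta^{-2}\tau^{-4}e^{\sqrt{2I\tau}}$.*

By part (b), the gain depends on treatment being able to recur. Its proof uses the collinearity of staggered designs without never-treated units (Borusyak, Jaravel, and Spiess 2024). By part (c), even constant effects cannot remove the $\sqrt\tau$ exponent. In that construction the regression functions are constant on each side of the cutoff, so additional smoothness cannot remove it either.

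## 5 Recursive Identification

I now drop Assumptions 2 and 5 and let the panel run through period $N=\tau+m$. Put $\rho_s=\mathrm{RD}_{Y_s}$ and $\pi_s=\mathrm{RD}_{D_s}$, so that $\pi_0=1$ and $|\pi_s|\le1$.

**Assumption 6 (Recursion with Bounded Effects).** For all $s\le N$, $|\theta_s|\le1$ and
$$\rho_s=(\pi*\theta)_s\equiv\sum_{j=0}^s\pi_j\theta_{s-j}.$$

This is the recursion of Cellini, Ferreira, and Rothstein (2010). Hsu and Shen (2024) give sufficient conditions for it under heterogeneous effects. Let $\mathcal R_m$ be the class in which Assumptions 1, 3, and 6 hold for the longer panel, $R$ has density at least $f$ on $[-1,1]$, and each $Y_s$ and $D_s$ satisfies the conditions that Assumption 4 places on $Y_0$.

Discard any periods after $2\tau$. Estimate $\rho_s$ and $\pi_s$ by differences of means within $n^{-1/3}$ of the cutoff, and take
$$\check\theta\in\arg\min_{\vartheta:\ \max_s|\vartheta_s|\le1}\ \max_s\big|\hat\rho_s-(\hat\pi*\vartheta)_s\big|.\tag{3}$$

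**Proposition 6 (Value of Follow-Up).** *Fix $\delta$, and let the constants depend on it. For every $m\ge0$,*
$$\frac{c\,\tau}{\sqrt{1+\min\{m,\tau\}}}\le\log n^*(\mathcal R_m)\le\frac{C\tau}{\sqrt{1+\min\{m,\tau\}}}.$$
*The estimator $\check\theta_\tau$ attains the upper bound.*

Each extra period adds one equation and one unknown, so later outcomes appear useless for $\theta_\tau$. Indeed, the linear program (3) returns the recursive estimates whenever they respect the bounds. However, an error that the recursion has amplified by period $\tau$ tends to keep growing, and then implies impossible effects later on. The recursive estimator ignores this information and is subject to the exponential bound for $m=0$.

## 6 Conclusion

Both strategies compared by Ruggieri (2023) have worst-case sample requirements that are exponential in the horizon. The exponent falls to order $\sqrt\tau$ if local common trends is combined with path independence across episodes, or if the recursion is combined with bounded effects and a longer panel.

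These results concern one focal cutoff and large horizons. They do not measure the gain at the five-year horizons common in applications. The leading constants in Proposition 3 for $k\ge1$, and in Proposition 6, remain open.

## Proofs

### Two Reductions

**Lemma 1.** *Let $\mathcal E\subseteq\{0,1\}^\tau$, let the restrictions of $\mathcal G_k$ to $\mathcal E$ have dimension at most $\nu$, and let $K\ge1$. Consider a distribution in $\mathcal P_k$ for which every $g\in\mathcal G_k$ with $g(0)=1$ admits $\eta\in(0,1]$ such that*
$$\eta^3\,\mathbb P\big(X\in\mathcal E,\ |g(X)|\ge\eta\mid R=r\big)\ge e^{-K}\qquad\text{for all }|r|\le1.$$
*Then $\hat\theta$ is $\delta$-accurate for $n\ge C\nu^2Ke^K\delta^{-3}$.*

*Proof.* Consider the right side of the cutoff; the left is symmetric. Put $\delta'=\delta/400$ and $\epsilon=f\delta'e^{-K}/(2M)$. For $g$ with $g(0)=1$, the set
$$A_g=\{(r,x):\ 0\le r\le\eta\delta'/(2M),\ x\in\mathcal E,\ |g(x)|\ge\eta\}$$
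has probability at least $\epsilon/\eta^2\ge\epsilon$.

For a class of sets with growth function $\Pi$, Vapnik's relative deviation inequality (Anthony and Shawe-Taylor 1993) states that
$$\mathbb P\Big(\sup_A\frac{\mathbb P(A)-\mathbb P_n(A)}{\sqrt{\mathbb P(A)}}>t\Big)\le4\Pi(2n)e^{-nt^2/4}.$$
Each $A_g$ is built from one interval $[0,h]$ and two half-spaces in dimension $\nu$. Sauer's lemma gives $\Pi(2n)\le(2n+1)^{2\nu+3}$. Take $t=\sqrt\epsilon/2$. For $n$ as stated, with probability at least $0.99$, every $A_g$ contains at least $n\epsilon/(2\eta^2)$ observations. On this event,
$$\sum_i\big(\delta'|g(X_i)|-M|R_i|\big)_+^2\ge n\epsilon\delta'^2/8>\sigma^2\qquad\text{whenever }g(0)=1.\tag{4}$$

The criterion in (2) is a norm in $w$. Its dual unit ball is the sum of a box and a Euclidean ball, namely $\{z:\sum_i(|z_i|-M|R_i|)_+^2\le\sigma^2\}$. By (4) and homogeneity, $|g(0)|\le\delta'\|(g(X_i))_i\|_*$ for all $g\in\mathcal G_k$. The Hahn–Banach theorem then yields $w$ with criterion at most $\delta'$ and $\sum_iw_ig(X_i)=g(0)$ for all $g\in\mathcal G_k$. These equalities are the constraints of (2).

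Conditional on all $(R_i,X_i)$, the criterion bounds the mean absolute error of $\sum_iw_i\Delta_i$ for $g_1(0)$. The weights $\tilde w$ depend only on the $R_i$ and have a criterion no larger. Conditional on the $R_i$, that criterion bounds the mean absolute error of $\sum_i\tilde w_iY_{0i}$. By Markov's inequality, each of the four components of $\hat\theta$ errs by more than $\delta/4$ with probability at most $0.02$. Equation (1) completes the proof. ∎

For lower bounds, fix assignment probabilities $p_s(D_0,\dots,D_{s-1})$ and a function $g(d,x)$ with $g(1,0)-g(0,0)=1$. Let $R$ be uniform on $[-1,1]$. Generate later treatments by $D_s=\mathbb I[p_s-U_s\ge0]$, with $U_s$ uniform on $[0,1]$. Let $\varepsilon_t\sim\mathcal N(0,\sigma^2/2)$, with all draws independent. For $\omega\in\{0,1\}$, set $Y_t(d,x)=\varepsilon_t$ for $t<\tau$, and
$$Y_\tau(d,x)=\varepsilon_\tau+\omega\,\mathrm{sign}(g(d,x))\big(3\delta|g(d,x)|-M|R|\big)_+.$$
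Both distributions satisfy Assumptions 1, 2, and 4. They satisfy Assumption 3 if $p_s\in[\kappa,1-\kappa]$, and Assumption 5 if $g(d,\cdot)\in\mathcal G_k$.

**Lemma 2.** *An estimator that is $\delta$-accurate under both distributions requires $n\ge c\,\delta^{-3}/\mathbb E|g(D_0,X)|^3$. This holds even if the later running variables $p_s-U_s$ are observed.*

*Proof.* The two targets are $0$ and $3\delta$. Accuracy forces the two sample laws to be at total variation distance at least $0.8$. By Pinsker's inequality, their Kullback–Leibler divergence exceeds one. Since $|R|$ is uniform and independent of $(D_0,X)$, the divergence per observation is
$$\sigma^{-2}\,\mathbb E\big(3\delta|g|-M|R|\big)_+^2\le\frac{9\delta^3\,\mathbb E|g|^3}{M\sigma^2}.\qquad∎$$

### Proposition 1

For the upper bound, apply Lemma 1 with $k=\tau$, $\mathcal E=\{0\}$, $\nu=\eta=1$, and $K=\tau\log(1/\kappa)$. For the lower bound, apply Lemma 2 with $p_s=1-\kappa$ and $g(d,x)=d\,\mathbb I[x=0]$.

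Replacing this $g$ by $g(d,x)=d$ gives distributions in every $\mathcal P_k$. It changes neither the targets nor the data seen by an estimator that uses $Y_\tau$ only when $X=0$. ∎

### Proposition 2

Write $L_0=\sqrt{6I\tau}$ and $\phi(u)=(-\Lambda(u))_+$ for $u\ge0$. Say that $X$ *has overlap* if each coordinate, given the earlier ones, equals one with probability in $[\kappa,1-\kappa]$.

**Lemma 3.** *For every $g\in\mathcal G_0$ with $g(0)=1$, there is $\eta\in(0,1]$ such that every $X$ with overlap satisfies*
$$\eta^3\,\mathbb P(|g(X)|\ge\eta)\ge\exp(-L_0-C\tau^{1/4}).$$

*Proof.* Write $g(X)=\alpha+\sum_sa_s\xi_s$, where $a_s\ge0$ and $\xi_s=\pm(2D_s-1)$. If $\sum_sa_s\le1/4$, then $g\ge1/2$ everywhere and $\eta=1/2$ works. Assume otherwise.

*Choosing a scale.* Let $F(y)=\sum_s\phi(e^ya_s)$. Each nonzero $a_s$ contributes exactly $I$ to $\int_{\mathbb R}F$, so $\int_{\mathbb R} F\le I\tau$. Put $y_0=2\log\tau$. Some $y\in[y_0,y_0+L_0/3]$ satisfies
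$$F(y)+3(y-y_0)\le L_0,\tag{5}$$
since otherwise $\int F>L_0^2/6=I\tau$. Fix this $y$, and set $\eta=e^{-y}$ and $u_s=e^ya_s$ for $s\ge1$.

*A bound for independent signs.* Let $\zeta_s$ be independent signs with $\mathbb P(\zeta_s=1)=\kappa$. Put $\mu_s=u_s\Lambda'(u_s)$ and $T=C_1\tau^{1/4}$, with $C_1\ge1$ chosen below. Convexity gives
$$u_s\ge\mu_s\ge\Lambda(u_s)\ge u_s+\log\kappa.$$
Hence $\sum_s\mu_s\ge\tau^2/4+\tau\log\kappa\ge2T$ for large $\tau$. Let $t$ be the largest index with $\sum_{s\ge t}\mu_s\ge2T$, and define
$$S=\sum_{s>t}u_s\zeta_s,\qquad\bar\mu=\sum_{s>t}\mu_s<2T,\qquad\bar\Lambda=\sum_{s>t}\Lambda(u_s)\ge-F(y).$$

Under the tilted law $d\mathbb Q=e^{S-\bar\Lambda}d\mathbb P$, the sum $S$ has mean $\bar\mu$ and variance $\sum_{s>t}u_s^2\Lambda''(u_s)$. The ratio $u^2\Lambda''(u)/(u\Lambda'(u)-\Lambda(u))$ is continuous on $(0,\infty)$, with limits $2$ and $0$ at the endpoints, and so is bounded. The variance is therefore at most
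$$C(\bar\mu-\bar\Lambda)\le C(2T+L_0)\le T^2/2$$
if $C_1$ is large enough. By Chebyshev's inequality, $\mathbb Q(|S-\bar\mu|\le T)\ge1/2$. On that event, $S<3T$ and $u_t+S\ge\mu_t+\bar\mu-T\ge1$. Undoing the tilt and requiring $\zeta_t=1$ gives
$$\mathbb P\Big(\sum_{s\ge t}a_s\zeta_s\ge\eta\Big)\ge\frac\kappa2e^{-3T-F(y)}.\tag{6}$$

*Coupling.* Condition on $\xi_1,\dots,\xi_{t-1}$. If $\alpha+\sum_{s<t}a_s\xi_s\ge0$, overlap allows a sequential coupling with $\xi_s\ge\zeta_s$ for all $s\ge t$. Otherwise, couple so that $-\xi_s\ge\zeta_s$. In both cases, the event in (6) implies $|g(X)|\ge\eta$. Multiply (6) by $\eta^3=e^{-3y}$ and use (5). ∎

Lemma 1, with $\mathcal E=\{0,1\}^\tau$ and $\nu=\tau+1$, now gives the upper bound.

For the lower bound, take $1=a_0\ge a_1\ge\dots\ge a_\tau>0$ and let $S_t=\sum_{s=0}^ta_s(2D_s-1)$. The *budget rule* sets $p_s=\kappa$ if $S_{s-1}\ge0$ and $p_s=1-\kappa$ otherwise. Let $\psi(w)=\phi(u_0e^{-w})$ for $w\ge0$. This function is unimodal, is at most $u_0e^{-w}$, and has integral $I$.

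**Lemma 4.** *Under the budget rule, for $q\in\{2,3\}$ and $t\le\tau$,*
$$\mathbb E|S_t|^q\le C\sum_{j=0}^ta_j^q\exp\Big(-\sum_{s=j+1}^t\psi\big(\log(a_j/a_s)\big)\Big).$$

*Proof.* If $S_t\ge0$, consider the start $j$ of the final run of nonnegative values. The event $A_j=\{0\le S_j\le a_j;\ S_{j+1},\dots,S_t\ge0\}$ then occurs. During this run, every assignment probability is $\kappa$. Iterated conditioning gives
$$\mathbb E\big[e^{u_0S_t/a_j};A_j\big]\le e^{u_0}\prod_{s=j+1}^te^{\Lambda(u_0a_s/a_j)}.$$
Now use $\Lambda=-\phi$ on $[0,u_0]$ and $S_t^q\le q!\,(a_j/u_0)^qe^{u_0S_t/a_j}$, and sum over $j$. The case $S_t<0$ is symmetric. ∎

For real $s\in[0,\tau]$, let $z(s)=\sqrt{6I(\tau-s)}$ and $y(s)=(L_0-z(s))/3$. Choose $a_s=e^{-y(s)}$. The sum of a bounded unimodal function over consecutive integers differs from its integral by at most a constant. Substituting $w=y(s)-y(j)$, so that $ds=(z(j)-3w)\,dw/I$, gives
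$$\sum_{s=j+1}^\tau\psi\big(y(s)-y(j)\big)\ge\frac1I\int_0^\infty\psi(w)\big(z(j)-3w\big)_+dw-C\ge z(j)-C.$$
Since $a_j^3e^{-z(j)}=e^{-L_0}$, Lemma 4 yields $\mathbb E|S_\tau|^3\le C\tau e^{-L_0}$. Apply Lemma 2 with $g=S_\tau/2$. ∎

### Proposition 3

Fix an integer $b\ge\max\{1,2k\}$ and let $J=\lfloor\tau/b\rfloor$. Divide $\{1,\dots,\tau\}$ into complete blocks $B_1,\dots,B_J$ of length $b$ and a possibly empty remainder $B_{J+1}$. Blocks with other indices are empty. A *gap* is a run of $k$ untreated periods.

Let $\mathcal E$ be the set of paths with a gap inside every complete block; for $k=0$, it contains all paths. Removing treatments from a path in $\mathcal E$ keeps it in $\mathcal E$. Each episode of such a path lies within two adjacent blocks, so Lemma 1 applies with $\nu=1+(J+1)4^b$.

Under overlap, a complete block contains a gap with probability at least
$$p=\tfrac15\min\{1,b\kappa^k\},$$
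whatever the preceding history. To see this for $k\ge1$, couple the untreated periods so that they include the successes in $b$ independent trials with success probability $\kappa$. Count the occurrences of a failure followed by $k$ successes. The count has mean $\mu\ge b\kappa^k/4$. Any two occurrences are incompatible or independent, so its second moment is at most $\mu+\mu^2$. It is therefore positive with probability at least $\mu/(1+\mu)\ge p$.

**Lemma 5.** *If $X$ has overlap, $g\in\mathcal G_k$, and $g(0)=1$, then*
$$\mathbb P\big(X\in\mathcal E,\ |g(X)|\ge3^{-(J+1)}\big)\ge\kappa^{4b}p^J.$$

*Proof.* Suppose not. Put $\eta=3^{-(J+1)}$ and $G=g-1$. Then $G(x+y)=G(x)+G(y)$ whenever all treatments of $x$ precede all those of $y$ with a gap in between. Let $\mu_j$ be the maximum of $|G|$ over paths in $\mathcal E$ that are supported on blocks $j$ and later. Thus $\mu_{J+2}=0$.

Fix $j\le J+1$ and $z\in\mathcal E$ supported on $B_j\cup B_{j+1}$. Consider the window $W=B_{j-1}\cup\dots\cup B_{j+2}$. Call a pattern before or after $W$ *admissible* if it has a gap in each of its complete blocks. Admissible prefixes have total probability at least $p^{(j-2)_+}$. After any prefix, either filling of $W$, by $z$ or by zeros, has probability at least $\kappa^{4b}$. An admissible suffix then follows with probability at least $p^{(J-j-2)_+}$. All paths formed this way belong to $\mathcal E$.

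Suppose that for every admissible prefix, one of the two fillings gave $|g|\ge\eta$ for all admissible suffixes. The inequality of the lemma would then hold. Hence there are an admissible prefix $h$ and admissible suffixes $y,y'$ with
$$|g(h+z+y)|<\eta,\qquad|g(h+y')|<\eta.$$
The untreated outer blocks of $W$ separate the pieces, so the two values of $g$ differ by $G(z)+G(y)-G(y')$. Therefore
$$|G(z)|\le2\eta+2\mu_{j+1}.$$

Now take any path in $\mathcal E$ supported on blocks $j$ and later. If $j<J$, cut it at a gap in $B_{j+1}$, or at the end of $B_j$ when $k=0$. This writes it as such a $z$ plus a path in $\mathcal E$ supported on blocks $j+1$ and later. If $j\ge J$, the path is itself such a $z$. Consequently $\mu_j\le3\mu_{j+1}+2\eta$, and by induction $\mu_1+\eta\le3^{J+1}\eta=1$.

The argument also produced a path $x\in\mathcal E$ with $|g(x)|<\eta$. Then $1\le|g(x)|+|G(x)|<\eta+\mu_1\le1$, a contradiction. ∎

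*Upper bound.* Take $b=\max\{2k,\lceil L\rceil\}$. Since $\ell\le C\tau$, we have $\ell\le CL$ and $k\le C(\ell+\log\tau)\le CL$. Thus $b\le CL$. Moreover, $J\le L/\ell$, and $b\ge\sqrt\tau$ implies $\log(1/p)\le\ell+\log5$. By Lemma 5, Lemma 1 applies with $K\le CL$ and $\log\nu\le CL$.

*Lower bound.* Let $\ell_0>1$ be a large constant. If $\ell\le\ell_0$, use Proposition 2 and $\mathcal P_0\subseteq\mathcal P_k$. Otherwise $k\ge1$ and $\kappa^k=e^{-\ell}/\sqrt\tau$. Form new blocks of length $b=\min\{\tau,\lceil L\rceil\}$, so that $cL\le b\le2L$ and $J=\lfloor\tau/b\rfloor\ge\tau/(4L)$.

Divide each complete block into $\lfloor b/2\rfloor$ consecutive pairs of periods. Let $Z_j(x)=1$ if block $j$ contains no gap and more than a fraction $(1-\kappa)/2$ of its pairs equal $(1,0)$. Otherwise let $Z_j(x)=0$.

I claim that $Z_j(x)=\sum_eZ_j(e)$, where $e$ ranges over the episodes of $x$. If two episodes have treated dates in the block, the block contains a gap and all terms vanish. If at most one does, the identity holds because $Z_j$ depends only on block $j$ and vanishes when that block is untreated. Hence
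$$g(d,x)=d-\sum_{j=1}^JZ_j(x)$$
satisfies $g(d,\cdot)\in\mathcal G_k$.

Assign treatments in one of two modes. In the *quiet* mode, $p_s=1-\kappa$ throughout. The *active* mode differs only in that $p_s=\kappa$ in the second period of a pair whose first period was treated. Block $j\le J$ is active if $D_0=1$ and $Z_1=\dots=Z_{j-1}=0$. All other periods are quiet.

Within a block, pairs are independent. Each equals $(1,0)$ with probability $\kappa(1-\kappa)$ in the quiet mode and $(1-\kappa)^2$ in the active mode. The threshold is their midpoint. By Hoeffding's inequality, a quiet block has $Z_j=1$ with probability at most $e^{-cb}$. An untreated period is always followed by another with probability $\kappa$, so an active block has $Z_j=0$ with probability at most
$$e^{-cb}+b\kappa^{k-1}\le e^{-cL}+2\kappa^{-1}\sqrt\ell\,e^{-\ell}\le e^{-c'\ell},$$
provided $\ell_0$ is large enough.

Now $g(D_0,X)=0$ unless some quiet block has $Z_j=1$, or all $J$ blocks are active and have $Z_j=0$. Since $|g|\le\tau$ and $\ell J\ge L/4$,
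$$\mathbb E|g|^3\le\tau^3\big(\tau e^{-cb}+e^{-c'\ell J}\big)\le e^{-c''L}$$
for large $\tau$. Apply Lemma 2. ∎

### Proposition 4

Use the blocks and the set $\mathcal E$ of Lemma 5, with $b=\lceil C\log\tau\rceil$. For $k\ge1$, a block lacks a gap with probability at most $(1-\kappa^k)^{\lfloor b/k\rfloor}$. Thus $\mathbb P(X\in\mathcal E\mid R=r)\ge1/2$ for large $C$, and $\nu$ is polynomial in $\tau$.

Let $g(0)=1$. If every episode of every path in $\mathcal E$ has $|\gamma(e)|\le1/(2\tau)$, then $g\ge1/2$ on $\mathcal E$. Otherwise, take an episode $e$ that violates this bound, together with its four-block window $W$. The path outside $W$ is admissible with probability at least $1/2$. Given that path, the fillings $e$ and $0$ each have probability at least $\kappa^{4b}$. This follows from the chain rule, because the assumed bounds persist when fewer treatments are conditioned on. The two values of $g$ differ by $\gamma(e)$, so one has magnitude at least $1/(4\tau)$.

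In both cases, Lemma 1 applies with $K\le C\log\tau$. ∎

### Proposition 5

(a) Apply Lemma 2 with $p_s=1/2$ and $g(d,x)=d\,\mathbb I[x\text{ has no two consecutive treatments}]$. Any later treatment that follows an untreated period has zero direct effect for every unit, so Ruggieri's Assumption 7 holds. Also, $\mathbb E|g|^3\le(3/4)^{\lfloor\tau/2\rfloor}$.

(b) Set $p_s=1-\kappa$ if $D_0=\dots=D_{s-1}=0$, and $p_s=0$ otherwise. For $g(d,x)=d+\sum_sx_s-1$, we have $\mathbb E|g|^3=\kappa^\tau/2$. Apply Lemma 2.

(c) Use the budget rule with $a_s=e^{-\beta s}$ and $\beta=\sqrt{I/(2\tau)}$. With $x_0=d$, replace the outcomes in Lemma 2 by
$$Y_t(d,x)=\varepsilon_t+3\delta\omega\sum_{s=0}^te^{-\beta(\tau-t+s)}\big(x_s-\tfrac12\big).$$
The stated restrictions hold, and $\theta_\tau=3\delta\omega$. Under $\omega=1$, the observed $Y_t$ is shifted by $\frac32\delta e^{-\beta(\tau-t)}S_t$. By Lemma 4 and comparison of sums with integrals, the divergence per observation is at most
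$$C\delta^2\tau^2\max_{0\le w\le\beta\tau}\exp\Big(-2\beta\tau+2w-\beta^{-1}\int_0^w\psi\Big).$$
Note that $2\beta\tau=I/\beta=\sqrt{2I\tau}$. For $w\le\log\tau$, the exponential is at most $\tau^2e^{-\sqrt{2I\tau}}$. For $w>\log\tau$, we have $\int_0^w\psi\ge I-u_0/\tau$, and it is at most $Ce^{-\sqrt{2I\tau}}$. Conclude as in Lemma 2. ∎

### Proposition 6

I identify a sequence with its generating function.

**Lemma 6.** *Let $\pi$ be a polynomial with $\pi(0)=1$ and coefficients of modulus at most one. Let $0<a\le1/10$ and $|z_0|=1-2a$. The average of $\log|\pi|$ over the circle $|z-z_0|=a$ is at least $-C/a$, for an absolute constant $C$.*

*Proof.* By rotation, take $z_0=1-2a$. Let $\Omega$ be the disc with center $1/4$ and radius $3/4$. At the boundary point $z=\frac14+\frac34e^{i\varphi}$,
$$|\pi(z)|\le\frac2{1-|z|^2}=\frac{16}{3(1-\cos\varphi)}.$$
The logarithm of the right side is integrable in $\varphi$. Hence the harmonic extension $h$ of $\log^+|\pi|$ from $\partial\Omega$ satisfies $h(0)\le C$. The function $U=h-\log|\pi|$ is nonnegative and superharmonic on $\Omega$, and $U(0)\le C$.

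Let $A$ be the average of $U$ over $|z-z_0|=a$. The Poisson kernel bound gives $U\ge A/3$ on $|z-z_0|\le a/2$. The Green function of $\Omega$ with pole $z_0$ is
$$\Gamma(z)=\log\Big|\frac{1-\zeta_0\zeta}{\zeta-\zeta_0}\Big|,\qquad\zeta=\frac{4z-1}3,\quad\zeta_0=1-\frac{8a}3.$$
It satisfies $\Gamma\le\log9$ on $|z-z_0|=a/2$, and $\Gamma(0)\ge\log(1+4a/3)\ge a$. By the minimum principle, $U\ge A\Gamma/(3\log9)$ outside that small disc. Evaluating at zero gives $A\le C/a$. Finally, $-\log|\pi|\le U$ because $h\ge0$. ∎

*Upper bound.* We may assume $m\le\tau$. For large $n$, each estimation window contains at least $fn^{2/3}/2$ units with probability at least $0.99$. By Chebyshev's inequality and a union bound, with probability at least $0.9$, all $\hat\rho_s$ and $\hat\pi_s$ have error at most $C\sqrt\tau\,n^{-1/3}$. The true $\theta$ is feasible in (3). On this event, $v=\check\theta-\theta$ therefore satisfies
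$$|v_s|\le2,\qquad|(\pi*v)_s|\le\epsilon\equiv C\tau^{3/2}n^{-1/3}\qquad(s\le N).$$
Induction gives $|v_s|\le2^s\epsilon$. This settles the case in which $m$ is below any fixed constant $m_0$.

For larger $m$, regard $\pi$ and $v$ as polynomials of degree at most $N$. The coefficients of $\pi v$ beyond degree $N$ have modulus at most $\|v\|_1$. On any circle in Lemma 6, $e^{-4a}\le|z|\le1-a$. So, for $i\le\tau$,
$$\big|\pi(z)v(z)z^{-i}\big|\le a^{-1}\big(\epsilon e^{4ai}+\|v\|_1e^{-a(N-i)}\big).$$
The function $\log|v(z)z^{-i}|$ is subharmonic inside the circle. Averaging logarithms over the circle and applying Lemma 6 bounds $|v(z_0)z_0^{-i}|$ by $e^{C/a}$ times the right side. Cauchy's formula on $|z_0|=1-2a$ gives the same bound for $|v_i|$.

Let $V=\sum_{i\le\tau}|v_i|$, so that $\|v\|_1\le V+2m$. Summing over $i$ gives, for an absolute constant $C_0$,
$$V\le e^{C_0/a}\big(\epsilon e^{4a\tau}+(V+2m)e^{-am}\big).$$
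Take $a=\sqrt{2C_0/m}$, so that $C_0/a=am/2$. For $m\ge m_0(\delta)$, we have $a\le1/10$ and $4me^{-am/2}\le\delta/2$. Rearranging gives
$$|v_\tau|\le V\le2\epsilon e^{5a\tau}+\delta/2.$$
This is at most $\delta$ once $\log n\ge C\tau/\sqrt m$.

*Lower bound.* Take sequences with $\pi_0=1$, $|\pi_s|\le1-2\kappa$ for $s\ge1$, $|v_s|\le1$, and $v_\tau=1$. Let $R$ be uniform on $[-1,1]$. Let the coordinates $X_s(d)$ be Bernoulli with mean $\frac12+(d-\frac12)\pi_s$, and let $\varepsilon_t$ be standard normal, all independently. Define
$$Y_t(d,x)=\varepsilon_t+\omega\Big(d\,(\pi*v)_t+\sum_{s=1}^tv_{t-s}\big(x_s-X_s(d)\big)\Big).$$
Then $\theta_t=\omega v_t$, and the observed outcome is $\varepsilon_t+\omega D_0(\pi*v)_t$. Both distributions belong to $\mathcal R_m$. As in Lemma 2,
$$n^*(\mathcal R_m)\ge c\Big/\sum_{t\le N}(\pi*v)_t^2.\tag{7}$$
Define $c_0$ by $e^{2c_0}=1+(1-2\kappa)^2$. By Parseval's identity, the bounds on $\pi_s$ hold whenever $\pi$ is analytic on the closed unit disc, $\pi(0)=1$, and $|\pi|\le e^{c_0}$ on the unit circle.

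Suppose first that $m\le\tau$. Set $q=\lceil\sqrt{c_0m}\rceil+2$, $a=c_0/q$, $\lambda=e^{-a}$, and $j_*=(q-1)/a$. Then $m\le j_*\le C\tau$. Take
$$\pi(z)=\Big(\frac{\lambda-z}{\lambda(1-\lambda z)}\Big)^q,\qquad v_s=\Big(1+\frac{\tau-s}{j_*}\Big)^{q-1}\lambda^{\tau-s}\quad(s\le N).$$
On the unit circle, $|\pi|=e^{c_0}$. The inequality $1+x\le e^x$ gives $0\le v_s\le1=v_\tau$.

Extend $v$ to negative $s$ by the same formula. Because $\pi$ has a zero of order $q$ at $\lambda$, we have $\sum_{j\ge0}\pi_jv_{t-j}=0$. Hence, for $0\le t\le N$,
$$|(\pi*v)_t|\le\sum_{s<0}v_s=\sum_{i>\tau}(1+i/j_*)^{q-1}e^{-ai}\le Ca^{-1}e^{-ca\tau}.$$
The last step uses $\log(1+x)\le(1-c)x$ for $x=i/j_*\ge1/C$. Since $a\asymp(1+m)^{-1/2}$, inequality (7) gives the claim.

Suppose next that $m>\tau$. Set $q=\lfloor c\sqrt\tau\rfloor$, $a=c_0/q$, and $b=\lceil6/a\rceil$, with $c$ small enough that $qb\le\tau$. Take
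$$\pi(z)=\Big(\frac{1-z}{1-(1-a)z}\Big)^q.$$
On the unit circle, $|\pi|\le(1-a/2)^{-q}\le e^{c_0}$.

The polynomial $((1-z^b)/(1-z))^q$ has at most $\tau$ coefficients, which are nonnegative and sum to $b^q$. Divide it by its largest coefficient, and multiply by the power of $z$ that moves this coefficient to degree $\tau$. Call the result $v$. On the unit circle,
$$|\pi v|\le\tau\Big(\frac2{ab}\Big)^q\le\tau3^{-q}.$$
Parseval's identity and (7) give $\log n^*(\mathcal R_m)\ge c\sqrt\tau$. ∎
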